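# The number of pervasive, conditionally independent variables needed to treat latent scores as observed

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component (PC) scores are routinely entered into regression, clustering and classification as if they were the latent scores they estimate. The classical justification treats one procedure at a time and requires the number of variables $p$ to be of larger order than $\sqrt n$. We determine how many variables are needed for all affine-invariant procedures at once.

The variables are assumed conditionally independent given a fixed number of latent scores and responses, with pervasive linear effects and sub-exponential noise. The loadings and noise distributions are unknown, and the noise may be discrete and depend on the scores. Scores and responses have a $\beta$-smooth joint density on $\mathbb R^d$, with exponential tails and a flatness condition where it is small. We construct a randomized transformation of the data that is asymptotically indistinguishable, in total variation, from a sample of true scores and responses, up to a common affine map of the scores. It works whenever
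$$p/n^{\gamma}\to\infty,\qquad \gamma=\max\Big\{\frac1\beta,\ \frac{d+4}{4\beta+2d}\Big\}.$$
For $\beta\ge2$ this condition is necessary for any method valid over the whole model. For $\beta<2$ it is necessary up to a logarithmic factor. The exponent is below $1/2$ when $\beta>2$ and tends to zero as $\beta$ grows. The main tool converts the unknown noise into Gaussian noise with a known variance of order $1/p$.

**Keywords:** Principal component scores, Pervasive factors, Generated regressors, Le Cam deficiency, Measurement error, High-dimensional data.

## 1 Introduction

Principal component analysis (PCA) is seldom the last step of a study. The analyst reduces each individual to a few scores, and then plots them, clusters them or adjusts for them in a regression. The later steps usually ignore that the scores were estimated.

Hellton and Thoresen (2014) explained why the plot can be trusted. When the signal is pervasive and $p\to\infty$ with $n$ fixed, the sample scores converge to a common linear transformation of the population scores, although the eigenvectors are inconsistent. They closed by asking what this implies for regression, clustering and classification.

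The question is delicate when $n$ grows, because a large sample can detect a small error in each score. For linear regression the error is negligible when $p\gg\sqrt n$ (Bai and Ng, 2006), and it produces a bias when $p$ is of order $\sqrt n$ (Gonçalves and Perron, 2014). Such biases can be corrected in particular models. We ask instead when the scores can be corrected once, before the analysis is chosen, so that every affine-invariant analysis behaves as it would with the true scores.

For conditionally independent, pervasive variables with sub-exponential noise, and the smoothness classes of Section 3, the answer is $p\gg n^\gamma$. The threshold is exact for $\beta\ge2$ and holds up to a logarithm for $\beta<2$. For example, two latent scores with four derivatives and no response require $p\gg n^{3/10}$. The upper bound covers genotypes and counts with unknown distributions, while the lower bound already holds for known loadings and standard normal noise.

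Section 2 fixes the notation and reviews earlier work. Section 3 describes the data structure, and Section 4 states and proves the results, with one proof deferred to the Appendix. Section 5 discusses the implications.

## 2 Latent scores and principal components

### 2.1 Model and notation

Let $(x_i,z_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed. We observe the variables $x_i\in\mathbb R^p$ and the responses or covariates $y_i\in\mathbb R^r$. The scores $z_i\in\mathbb R^m$ are latent. The numbers $m\ge1$ and $r\ge0$ are fixed and known, $p\ge m$, and $d=m+r$. The model is
$$x_{ij}=\mu_j+b_j^Tz_i+\varepsilon_{ij},\qquad E(\varepsilon_{ij}\mid z_i,y_i)=0,\tag{1}$$
with unknown $\mu_j$ and $b_j$. The matrices $X,Z,Y$ have one row per individual.

The scores in (1) are defined only up to an affine map. Their relative positions are recorded by $P_Z$, the orthogonal projection of $\mathbb R^n$ onto the span of the constant vector and the columns of $Z$. Knowing $P_Z$ is the same as knowing the standardized score plot up to an orthogonal transformation.

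For a class $\mathcal M$ of models, define
$$\delta_{n,p}=\inf_T\ \sup_{\mathcal M}\ d_{TV}\big(\mathcal L\{T(X,Y)\},\ \mathcal L(P_Z,Y)\big),\tag{2}$$
where $T$ ranges over randomized maps and $\mathcal L$ denotes the law. This is the deficiency (Le Cam, 1964) of the data relative to an oracle who sees $(P_Z,Y)$.

We write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. This quantity is jointly convex, is subadditive over products, dominates $d_{TV}^2$, and is at most the Kullback–Leibler divergence. The standard normal density is $\phi$. Constants $c,C$ depend only on the fixed parameters, and all $o$, $o_P$ and $O_P$ statements are uniform over the models considered.

### 2.2 Summary of earlier results

Jung et al. (2012) and Hellton and Thoresen (2014) derived the limits of PCA for fixed $n$ and eigenvalues linear in $p$. Jung (2017) corrected the scaling of the scores. For growing $n$, the theory of Bai and Ng (2006) has been carried to weaker factors (Jiang et al., 2023; Fan et al., 2024). Chakraborty and Dunson (2026) show when density estimation from spectral scores attains oracle rates. These results concern particular statistics or rates.

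The same is true of deconvolution with replicates (Delaigle et al., 2008) or with vanishing noise (Durot and Mukherjee, 2024). Attaining an oracle rate is weaker than $\delta_{n,p}\to0$, which requires the law of the entire sample to be reproduced.

The closest work in form is sample amplification (Axelrod et al., 2022), where a clean sample is enlarged undetectably. We use its shuffling argument, and we borrow several other ideas:

- Truncated signed kernels are used to convert one noise model into another by Lou et al. (2024). In Lemma 1 the source distribution is unknown.
- Products of independent replicates remove bias in Koltchinskii and Li (2023).
- The derivative correction in Lemma 2 is of the type in Carroll and Hall (2004), and the two-stage splitting follows Nussbaum (1996).
- Flatness conditions, and lower bounds on deficiencies from priors with many bumps, appear in Ray and Schmidt-Hieber (2016). Our comparison of information densities follows Verdú and Han (1994).

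We are not aware of an earlier determination of the threshold for (2).

## 3 Data structure and smoothness

**Condition 1** (Noise). Given $(z_i,y_i)$, the variables $\varepsilon_{i1},\dots,\varepsilon_{ip}$ are independent and $E\{\exp(|\varepsilon_{ij}|/L)\mid z_i,y_i\}\le2$.

The noise distributions may otherwise vary arbitrarily with $j$, $z_i$ and $y_i$.

**Condition 2** (Pervasiveness). The loadings satisfy $|b_j|\le L$ and $p^{-1}\sum_jb_jb_j^T\succeq L^{-1}I$. The scores satisfy $\operatorname{var}z_i\succeq L^{-1}I$ and $E|z_i|^4\le L$.

Thus every latent direction affects a non-vanishing proportion of the variables, and $m$ population eigenvalues grow linearly in $p$.

Fix $\beta>0$, let $\ell$ be the largest integer strictly below $\beta$, and fix
$$0<\eta<\frac{\min(\beta,1)}{4\beta+2d}.$$

**Assumption 1** (Smoothness). The density $f$ of $(z_i,y_i)$ has $\ell$ continuous derivatives. For all $t,t'\in\mathbb R^d$,
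$$f(t)\le Le^{-|t|/L},\qquad |\partial^\alpha f(t)|\le Lf(t)^{1-\eta}\quad(1\le|\alpha|\le\ell),$$
$$|\partial^\alpha f(t)-\partial^\alpha f(t')|\le L|t-t'|^{\beta-\ell}\max\{f(t),f(t')\}^{1-\eta}\quad(|\alpha|=\ell).$$

This is a Hölder condition under which the derivatives are small where the density is small. No lower bound on $f$ is required.

**Example 1.** A finite mixture of non-singular normal densities satisfies Assumption 1 for every $\beta$ and $\eta$, with a suitable $L$. So does the compactly supported density proportional to $\exp\{-1/(1-|t|^2)\}$ on the unit ball, and any finite mixture of its invertible affine images.

### 3.1 Examples from genomics

For unlinked markers, a genotype is binomial with two trials and an allele frequency that is affine in bounded ancestry coordinates $z_i$. The noise is discrete and its variance depends on $z_i$, as Condition 1 allows. The condition also covers conditionally independent Poisson counts with bounded means, and Gaussian expression values with bounded gene-specific variances.

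If the variables form known, conditionally independent blocks of bounded size, one may keep one random variable from each block. By Chebyshev's inequality, Condition 2 is preserved, with a larger $L$, with probability tending to one.

## 4 Asymptotic results

Throughout, $n\to\infty$, $p=p_n$ and $n_0=\lceil\sqrt n\log n\rceil$. The first $2n_0$ individuals form a pilot sample. The first theorem needs no smoothness.

**Theorem 1.** Assume (1), Conditions 1 and 2, and $p/(\log n)^3\to\infty$. There is a known number $s$ with $s^2\le C/p$, and a randomized map depending only on $n,p,m,L$, which turns $X$ into vectors $u_i\in\mathbb R^m$, $i>2n_0$, such that
$$d_{TV}\Big(\mathcal L\big\{A,(z_i,y_i,u_i)_{i>2n_0}\big\},\ \mathcal L\big\{A,(z_i,y_i,A(z_i)+sg_i)_{i>2n_0}\big\}\Big)\to0 .$$
Here $A(z)=A_0+A_1z$ is a random affine map independent of the individuals $i>2n_0$. With probability tending to one, $|A_0|$, $\|A_1\|$ and $\|A_1^{-1}\|$ are at most $C$. The $g_i$ are independent $N(0,I_m)$ vectors, independent of $A$ and of all $(z_i,y_i)$.

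**Theorem 2.** Let $\mathcal M$ consist of all models (1) satisfying Conditions 1 and 2 and Assumption 1, where $L$ is fixed and at least a constant $L_0(\beta,\eta,d)$. Put $\gamma=\max\{1/\beta,(d+4)/(4\beta+2d)\}$.

1. If $p/n^\gamma\to\infty$, then $\delta_{n,p}\to0$.
2. Let $\beta\ge2$. Then $\delta_{n,p}\to0$ only if $p/n^\gamma\to\infty$. If $p/n^\gamma\to0$, then $\delta_{n,p}\to1$.
3. Let $\beta<2$. If $p/(n/\log n)^{\gamma}\to0$, then $\delta_{n,p}\to1$.

Parts 2 and 3 hold already in a submodel with known loadings and standard normal noise.

**Remark 1.** A class label with finitely many values can be added to $y_i$ without changing $d$. Impose Assumption 1 on the sub-density of each class and compute the kernel estimates below within classes. In the lower bound, take the label to be constant.

### 4.1 Proof of Theorem 1

The theorem rests on a way of drawing a normal vector centred at an unknown mean. Given vectors $W_1,\dots,W_{2k}\in\mathbb R^m$ and $s>0$, let $W_0=k^{-1}\sum_{a>k}W_a$. Independently draw $\Gamma$ from the Gamma$(k+1,1)$ distribution conditioned on $[k/2,2k]$. Set
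$$v_a=\frac{W_a-W_0}{s\Gamma},\qquad \psi=\prod_{a=1}^k(1-v_a\cdot\nabla)\,\phi .$$
The function $\psi$ has integral one but may be negative. Draw $\xi$ from the density $\psi_+/\int\psi_+$, and return $u=W_0+s\xi$.

**Lemma 1.** Let the $W_a$ be independent with means $\nu_a$ and $E\exp(|W_a-\nu_a|/\kappa)\le2$. Put $\nu=k^{-1}\sum_{a\le k}\nu_a$ and suppose
$$\omega:=\frac1k\sum_{a\le k}|\nu_a-\nu|^4\le1,\qquad\Big|\frac1k\sum_{a>k}\nu_a-\nu\Big|\le k^{-1/2}.\tag{3}$$
There is $K=K(m,\kappa)$ such that, for $s=K/\sqrt k$,
$$d_H^2\big(\mathcal L(u),N(\nu,s^2I)\big)\le C\big(\omega+e^{-ck^{1/3}}\big).$$

*Proof.* For a function $\psi$ with $\int\psi^2/\phi<\infty$, define
$$\psi^\sharp(\zeta)=e^{-\zeta\cdot\zeta/2}\int e^{\zeta\cdot\xi}\psi(\xi)\,d\xi,\qquad\zeta\in\mathbb C^m,$$
with the bilinear dot product. The isometry of Bargmann (1961) states that
$$\int\psi^2/\phi=\pi^{-m}\int_{\mathbb C^m}|\psi^\sharp(\zeta)|^2e^{-|\zeta|^2}d\zeta .\tag{4}$$
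For our $\psi$, integration by parts gives $\psi^\sharp(\zeta)=\prod_a(1+v_a\cdot\zeta)$.

Put $t=(\nu-W_0)/s$ and $R=k^{1/6}$. By (3) and Bernstein's inequality, $P(K|t|>x)\le Ce^{-cx^2}$ for $x\le R$, with constants not depending on $K$. For $K$ large it follows that
$$P(K|t|>R)\le Ce^{-ck^{1/3}},\qquad E\big(e^{36|t|^2};\,K|t|\le R\big)\le C.\tag{5}$$
Until the last step, we condition on $W_0$ and assume $K|t|\le R$. In particular, $|\nu-W_0|\le1$.

*Step 1: the mean of $\psi$.* Let $\Delta_a=(\nu_a-\nu)/s$ and
$$F(\lambda)=\prod_{a\le k}\big\{1+(t+\lambda\Delta_a)\cdot\zeta/\Gamma\big\},\qquad\lambda\in\mathbb C .$$
By independence, $E\{\psi^\sharp(\zeta)\mid\Gamma\}=F(1)$. Since $\sum\Delta_a=0$, we have $F'(0)=0$. Also $\sum|\Delta_a|^2\le k^2\omega^{1/2}/K^2$.

The inequality $|1+x|\le\exp(\operatorname{Re}x+|x|^2/2)$ shows, for $K^2\ge80$ and $|\lambda|^2\le4\omega^{-1/2}$, that
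$$|F(\lambda)|\le J(\zeta):=\exp\big(2|t||\zeta|+|\zeta|^2/8\big).$$
Cauchy's estimates then give $|F(1)-F(0)|\le\omega^{1/2}J(\zeta)$.

Let $\Gamma_j$ denote an unconditioned Gamma$(j,1)$ variable. The binomial theorem gives
$$EF(0)=\sum_{j\ge0}\pi_j\frac{(t\cdot\zeta)^j}{j!},\qquad \pi_j=\frac{P(k/2\le\Gamma_{k+1-j}\le2k)}{P(k/2\le\Gamma_{k+1}\le2k)}\quad(j\le k),$$
with $\pi_j=0$ for $j>k$. The $\pi_j$ are bounded, and $|\pi_j-1|\le Ce^{-ck}$ for $j\le k/4$. After decreasing $c$, we have $|\pi_j-1|\le C2^je^{-ck}$ for all $j$. Therefore $\bar\psi=E\psi$ satisfies
$$|\bar\psi^\sharp(\zeta)-e^{t\cdot\zeta}|\le C(\omega^{1/2}+e^{-ck})J(\zeta).$$
The function $\phi_t=\phi(\cdot-t)$ has transform $e^{t\cdot\zeta}$. Replacing the argument $\xi$ by $\xi+t$ multiplies any transform by $e^{-t\cdot\zeta}$. Applying (4) after this translation yields
$$\int(\bar\psi-\phi_t)^2/\phi_t\le C(\omega+e^{-ck})e^{36|t|^2}.\tag{6}$$

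*Step 2: a second moment.* Given $\Gamma$, we have $|\sum Ev_a|\le2|t|$ and $\sum E|v_a|^2\le C/K^2\le1/4$. By independence,
$$E|\psi^\sharp(\zeta)|^2\le\exp\big(4|t||\zeta|+|\zeta|^2/4\big).$$
Hence (4) gives
$$E\int\psi^2/\phi\le Ce^{16|t|^2}.\tag{7}$$

*Step 3: positivity.* Let $\Omega$ be the event that
$$\max_a|v_a|\le\frac1{8R},\qquad\sum_a|v_a|^2\le\frac18,\qquad\Big|\sum_av_a\Big|\le R .$$
Outside probability $Ce^{-ck^{1/3}}$, the following hold, with $a$ ranging over $1,\dots,k$:
$$\max|W_a-\nu_a|\le k^{1/3},\qquad\sum|W_a-\nu_a|^2\le Ck,\qquad\Big|\sum(W_a-\nu_a)\Big|\le R\sqrt k .$$
The first is a union bound. The others follow from Bernstein's inequality, with the squares truncated at $k^{2/3}$. Since $|\nu_a-\nu|\le k^{1/4}$ and $s\Gamma\ge K\sqrt k/2$, these bounds imply $\Omega$ when $K$ is large.

We claim that on $\Omega$, $\psi(\xi)>0$ for all $|\xi|\le R$. For $|\xi'|\le4R$ set $v_a'=v_a/(1+v_a\cdot\xi')$. Then
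$$\sum|v_a'|^2\le\tfrac12,\qquad\Big|\sum v'_a\Big|\le R+2|\xi'|\sum|v_a|^2\le2R .$$
By Brouwer's theorem we can choose $\xi'$ in this ball with $\xi'=\xi-\sum v_a'$. Fourier inversion of the function $x\mapsto e^{\xi'\cdot x}\psi(x)$ at $x=\xi$ gives, with $g\sim N(0,I_m)$,
$$\psi(\xi)=(2\pi)^{-m/2}e^{|\xi'|^2/2-\xi'\cdot\xi}\prod_a(1+v_a\cdot\xi')\ E_g\prod_a(1+\mathrm iv_a'\cdot g)e^{-\mathrm iv_a'\cdot g}.$$
For real $x$, $|\log(1+\mathrm ix)-\mathrm ix|\le x^2/2$. The last expectation, which is real, thus differs from one by at most
$$E_g\exp\Big\{\tfrac12\sum(v'_a\cdot g)^2\Big\}-1\le\Big(1-\sum|v_a'|^2\Big)^{-1/2}-1<1 .$$
This proves the claim. Together with (7) and the Cauchy–Schwarz inequality, it gives
$$E\int\psi_-\le Ce^{8|t|^2}\big\{P(|g|>R)^{1/2}+P(\Omega^c)^{1/2}\big\}\le Ce^{8|t|^2-ck^{1/3}}.\tag{8}$$

*Step 4: conclusion.* The normalized positive part of $\psi$ is within $2\int\psi_-$ of $\psi$ in $L^1$. The conditional density $\psi^*$ of $\xi$ given $W_0$ therefore satisfies
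$$d_H^2(\psi^*,\phi_t)\le2\int|\psi^*-\bar\psi|+2\int\frac{(\bar\psi-\phi_t)^2}{\phi_t}\le C(\omega+e^{-ck^{1/3}})e^{36|t|^2},$$
by (6) and (8). For every $W_0$, the map $\xi\mapsto W_0+s\xi$ sends $\phi_t$ to $N(\nu,s^2I)$. Convexity of $d_H^2$ and (5) finish the proof. ∎

*Proof of Theorem 1.* We use the pilot to build nearly unbiased replicates of each score.

*Step 1: pilot scores.* Split the variables into sets $\mathcal J_1,\mathcal J_2$ by fair coins. By Chebyshev's inequality, with probability tending to one both sets satisfy $p^{-1}\sum b_jb_j^T\succeq(3L)^{-1}I$.

Let $B_1$ have rows $b_j^T$, $j\in\mathcal J_1$, and put $\Sigma_z=\operatorname{var}z_i$. Let $\hat\Sigma$ be the sample covariance matrix of these variables among the first $n_0$ individuals, and let $\hat V$ contain its $m$ leading eigenvectors. Fourth moments are bounded and the noise covariance is diagonal, so
$$\|\hat\Sigma-B_1\Sigma_zB_1^T\|=O_P(p/\sqrt{n_0})+O(1)=o_P(p).$$
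Hence $Q=\hat V^TB_1/\sqrt p$ has singular values in $[c,C]$ with probability tending to one.

*Step 2: loadings.* For the next $n_0$ individuals, compute the PC scores $\hat z_i=\hat V^Tx_{i,\mathcal J_1}/\sqrt p$ and centre them. Bars and sums over $i$ in this step refer to these individuals. For $j\in\mathcal J_2$ put
$$\hat b_j=\frac1{n_0}\sum_i\hat z_ix_{ij}=Sb_j+e_j,\qquad S=\frac1{n_0}\sum_i\hat z_iz_i^T,\qquad e_j=\frac1{n_0}\sum_i\hat z_i\varepsilon_{ij}.$$
Here $S=Q\Sigma_z+o_P(1)$, so $S$ and $S^{-1}$ are bounded with probability tending to one.

Given the latent scores, the responses and the variables in $\mathcal J_1$, the errors $\varepsilon_{ij}$, $j\in\mathcal J_2$, are independent and centred. Since $n_0^{-1}\sum|\hat z_i|^2=O_P(1)$, a fourth-moment calculation gives
$$\frac1p\sum_{j\in\mathcal J_2}\big(|e_j|^4+\bar\varepsilon_j^4\big)=O_P(n_0^{-2}).\tag{9}$$
For a new individual put $z'=(S^T)^{-1}(z-\bar z)$. Conditionally on the pilot,
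$$E(x_j-\bar x_j\mid z,y)=\hat b_j^Tz'-e_j^Tz'-\bar\varepsilon_j.\tag{10}$$

*Step 3: replicates.* Condition 2 and (9) give constants $c_1,C_1$ for which the following holds with probability tending to one. For every hyperplane through the origin, at least $c_1p$ of the $\hat b_j$ have norm at most $C_1$ and distance at least $c_1$ from it.

We can then greedily form $2k$ disjoint groups of $m$ variables, where $k=\lfloor c_1p/(2m)\rfloor$. Within a group, each $\hat b_j$ has norm at most $C_1$ and distance at least $c_1$ from the span of its predecessors. The matrix $\hat B_a$ with the rows $\hat b_j^T$ of group $a$ therefore has a bounded inverse. If the grouping fails, the procedure returns zeros.

For a new individual, set $W_a=\hat B_a^{-1}(x_j-\bar x_j)_{j\in\text{group }a}$. Given $(z,y)$, these vectors are independent and satisfy the moment bound of Lemma 1 with a fixed $\kappa$. By (9) and (10), their means are
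$$\nu_a=z'-M_a\binom{z'}{1},\qquad\text{where}\quad\frac1k\sum_{a\le2k}\|M_a\|^4=O_P(n_0^{-2}).$$
Exchange groups $a$ and $a+k$ by independent fair coins, once for all individuals. The averages $\bar M,\bar M'$ of the $M_a$ over the two halves then differ by $O_P\{(kn_0)^{-1/2}\}$. Define $A(z)=z'-\bar M\binom{z'}{1}$, which has the stated bounds.

*Step 4: normal scores.* With probability tending to one, both $k^{-1}\sum\|M_a\|^4$ and $k^2\|\bar M-\bar M'\|^4$ are at most $\omega_n=1/(n\log n)$. Condition on such a pilot, and apply Lemma 1 independently to each remaining individual.

If $\omega_n(1+|z_i|)^4$ is below a small constant, (3) holds. The conditional law of $u_i$ is then within
$$C\omega_n(1+|z_i|)^4+Ce^{-cp^{1/3}}$$
of $N(A(z_i),s^2I)$ in $d_H^2$. Otherwise the same bound holds because $d_H^2\le2$. Taking expectations and summing over $i$ gives $C/\log n+Cne^{-cp^{1/3}}\to0$. ∎

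### 4.2 Proof of Theorem 2

Theorem 2 follows from Theorem 1 and two lemmas. The first removes the Gaussian noise from the law of the sample.

**Lemma 2.** Let $f$ satisfy Assumption 1, and let $q$ be the density of $(z+sg,y)$, where $(z,y)\sim f$ and $g\sim N(0,I_m)$ is independent. Suppose $s$ is known and $s^2n^\gamma\to0$. There is a randomized map, not depending on $f$, that turns $n-2n_0$ independent observations from $q$ into $n$ points whose law is within $o(1)$ of $f^{\otimes n}$ in total variation.

*Proof.* Put $h=n^{-1/(2\beta+d)}$, $h_t=h(1+|t|)$ and $\varrho=h\log^2n$. For large $n$ we have $s\le h$. Let
$$G=\{f\ge n^{-2}\},\qquad\|e\|_G^2=\int_Ge^2/f,\qquad D=f-q .$$
On $G$ we have $|t|\le C\log n$.

*Step 1: localization.* The choice of $\eta$ gives $\varrho^{\min(\beta,1)}n^{2\eta}\to0$. Therefore, for large $n$, the values of $f$ at two points within distance $2\varrho$ differ by a factor of at most two whenever either value is at least $n^{-2}$. For $\beta\le1$ this is the Hölder condition. For $\beta>1$ it holds because $f^\eta$ is Lipschitz.

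Since $P(s|g|>\varrho)\le Ce^{-c\log^4n}$, for $t\in G$ we have $q(t)\ge f(t)/4$, and $q\le3f(t)$ within distance $\varrho$ of $t$. Similarly, $q\le5n^{-2}$ on $\{f<2n^{-2}\}$. Both densities have exponential tails, so
$$\int_{\{f<2n^{-2}\}}(f+q)=O(n^{-3/2}).\tag{11}$$

*Step 2: estimation.* Let $\mathcal K$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\ell$. Write $\mathcal K_b=b^{-d}\mathcal K(\cdot/b)$. With $\nabla_z^2$ the Laplacian in the first $m$ coordinates, put
$$\mathcal D=\sum_{1\le j\le\ell/2}\frac{(-s^2\nabla_z^2/2)^j}{j!}.$$
From a training sample $t_1,\dots,t_N$ from $q$, with $n/3\le N\le n$, define
$$\hat q(t)=\frac1N\sum_i\mathcal K_{h_t}(t-t_i),\qquad\hat D(t)=\frac1N\sum_i(\mathcal D\mathcal K_{h_t})(t-t_i)$$
for $|t|\le(\log n)^{3/2}$, and set both to zero elsewhere. The derivatives in $\mathcal D$ are taken with the bandwidth held fixed.

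Let $H$ denote convolution with the noise, so that $q=Hf$. Fix $t\in G$ and write $f=\Pi+U$, where $\Pi$ is the Taylor polynomial of degree $\ell$ at $t$. We have $|U(t')|\le C|t'-t|^\beta$ everywhere, with an additional factor $f(t)^{1-\eta}$ when $|t'-t|\le2\varrho$. Hence
$$|HU(t')|\le C(|t'-t|+s)^\beta f(t)^{1-\eta},\qquad|t'-t|\le\varrho .$$
The kernel reproduces polynomials of degree at most $\ell$, and $\mathcal DH\Pi=\Pi-H\Pi$. It follows that
$$E\hat q(t)-q(t)=(\mathcal K_{h_t}*HU)(t)-HU(t),$$
$$E\hat D(t)-D(t)=(\mathcal D\mathcal K_{h_t}*HU)(t)+HU(t).$$

Thus $\hat q(t)$ has bias $O(h_t^\beta f^{1-\eta})$ and variance $O\{f/(nh_t^d)\}$. If $\beta>2$, then $\hat D(t)$ has bias $O(s^2h_t^{\beta-2}f^{1-\eta})$ and variance $O\{s^4f/(nh_t^{d+4})\}$, and $|D|\le Cs^2f^{1-\eta}$ on $G$. If $\beta\le2$, then $\hat D=0$ and $|D|\le Cs^\beta f^{1-\eta}$ on $G$.

The functions $(1+|t|)^{2\beta}f^{1-2\eta}$ and $(1+|t|)^{-d-4}$ have bounded integrals. Integration therefore gives
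$$E\|\hat q-q\|_G^2\le Ch^{2\beta}\log n,\qquad nE\|\hat D-D\|_G^2\le\begin{cases}Cs^4h^{-d-4},&\beta>2,\\ Cns^{2\beta},&\beta\le2.\end{cases}\tag{12}$$
In both cases the last bound is $C(s^2n^\gamma)^{\min(\beta,2)}$, which tends to zero.

Let $\hat f$ be $(\hat q+\hat D)_+$ normalized to a density, or a fixed density if this function vanishes. By (11), all training points lie in $\{f\ge2n^{-2}\}$ with probability tending to one. Step 1 then shows that $\hat q$ and $\hat D$ vanish outside $G$. Consequently, with probability tending to one $\hat f$ is supported in $G$, and
$$\chi^2:=\int(\hat f-f)^2/f=O_P(h^{2\beta}\log n).\tag{13}$$

*Step 3: correcting one observation.* If $\beta\le2$, then (11) and (12) give $d_H^2(q,f)=o(1/n)$, and we leave the observation unchanged.

If $\beta>2$, put $c_n=s^2/h$. On $G$ we have $|D|/q\le Cs^2n^{2\eta}\le c_n$ for large $n$. Let $\hat\rho$ be $\hat D/\hat q$ clipped to $[-c_n,c_n]$, with $\hat\rho=0$ where $\hat q\le0$. Set $e=q\hat\rho-D$. Treating the cases $\hat q\ge q/2$ and $\hat q<q/2$ separately gives
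$$|e|\le2|\hat D-D|+4c_n|\hat q-q|\quad\text{on }G .$$
By (12) and (11), $E\|e\|_G^2=o(1/n)$ and $\int_{G^c}|e|=O(n^{-3/2})$.

Keep a new observation $t\sim q$ with probability $\{1+\hat\rho(t)\}/(1+c_n)$, and otherwise replace it by a draw from $\hat f$. The replacement probability is $\pi=(c_n-\int e)/(1+c_n)\le2c_n$. The output density $\tilde f$ satisfies
$$\tilde f-f=\frac{e-f\int e}{1+c_n}+\pi(\hat f-f).$$
Therefore, with probability tending to one,
$$d_H^2(\tilde f,f)\le C\|e\|_G^2+Cc_n^2\chi^2+O(n^{-3/2})=o_P(1/n).\tag{14}$$

*Step 4: correcting the sample.* Split the sample in halves. Train on the first and correct the second. By (14), the joint law is now within $o(1)$ of that of a sample from $q$ and an independent sample from $f$.

Next add fresh Gaussian noise to a copy of the corrected half, train on that copy, and correct the first half. A second application of (14) gives $n-2n_0$ points whose law is within $o(1)$ of a product of copies of $f$.

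*Step 5: restoring the sample size.* We may now assume that the points are exactly independent with density $f$. Construct $\hat f$ from a noisy copy of the first half. Draw $j=2n_0$ points from $\hat f$ and insert them at uniformly random positions in the second half, which then has $N'\ge n/3$ points.

Let $\mathcal S,\mathcal S'$ be independent uniform $j$-subsets of these positions. Given the training data, the likelihood ratio of the enlarged half with respect to $f^{\otimes N'}$ has second moment
$$E(1+\chi^2)^{|\mathcal S\cap\mathcal S'|}\le(1+j\chi^2/N')^j .$$
The inequality holds because a hypergeometric variable is dominated in convex order by the corresponding binomial variable (Hoeffding, 1963). By (13) and $j^2/N'=O(\log^2n)$, the right side tends to one in probability. The total variation error therefore tends to zero. ∎

**Lemma 3.** Let $L\ge L_0$. There is $\tau_0\in(0,1]$ with the following property. Let $w\le n^{-1/(2\beta+d)}$ with $1/w$ an integer, and let $0<\sigma\le\min(p^{-1/2},\tau_0w)$. Put
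$$V=nw^{2\beta},\qquad\Delta=(\sigma/w)^2V,$$
and suppose $\Delta/\log n\to\infty$. If $\liminf\Delta/\sqrt V>0$, then $\liminf\delta_{n,p}>0$. If $\Delta/\sqrt V\to\infty$, then $\delta_{n,p}\to1$.

The proof, which uses only known loadings and standard normal noise, is in the Appendix.

*Proof of Theorem 2.* For part 1, apply Theorem 1 and condition on a map $A$ with the stated bounds. The density of $(A(z_i),y_i)$ satisfies Assumption 1 with a larger fixed $L$, and $s^2n^\gamma\to0$. Lemma 2 produces $n$ points whose law is within $o(1)$ of a sample from that density. Output their projection matrix and their responses. The projection is unaffected by $A$, so this proves part 1.

For part 2, take $w=1/\lceil n^{1/(2\beta+d)}\rceil$ and $\sigma=\min(p^{-1/2},\tau_0w)$. Then
$$V\asymp n^{d/(2\beta+d)},\qquad\Delta/\sqrt V\asymp\min(n^\gamma/p,\sqrt V).$$
Lemma 3 gives $\liminf\delta_{n,p}>0$ along any subsequence on which $p/n^\gamma$ is bounded, and $\delta_{n,p}\to1$ if $p/n^\gamma\to0$.

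For part 3, take the largest admissible $w$ with $\tau_0w\le p^{-1/2}$, and let $\sigma=\tau_0w$. Then
$$\Delta\asymp V\asymp\min\{np^{-\beta},n^{d/(2\beta+d)}\},$$
which is of larger order than $\log n$. Lemma 3 applies again. ∎

## 5 Implications for further analyses of scores

Many analyses depend on the scores only through $P_Z$. Examples are a test of a treatment effect adjusted for the scores, linear and quadratic discriminant analysis, and distance-based clustering of the standardized scores.

Under the conditions of Theorem 2, part 1, run any such analysis on the transformed data. Its level, power, coverage and risk under a loss in $[0,1]$ then differ by $o(1)$ from their values with the true scores. The bound is uniform over the analyses, so it also covers an invariant rule for selecting the analysis from the data. All but $o_P(n)$ of the output points are the pairs $(u_i,y_i)$ of actual individuals.

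**Example 2.** Let $m=r=1$ and $b_j=1$, with standard normal noise. Let $(z,y)$ be standard bivariate normal with correlation $\rho\in(0,1)$. Even with the true eigenvector, the PC score is proportional to $z+N(0,1/p)$, whose correlation with $y$ is $\rho(1+1/p)^{-1/2}$. The sample correlation has error of order $n^{-1/2}$, so this attenuation is not negligible when $p=O(\sqrt n)$. In contrast, Example 1 and Theorem 2 show that $p=n^a$ suffices after transformation, for any fixed $a>0$.

**Example 3.** Conditional independence cannot be replaced by a bound on the eigenvalues of the noise covariance. In Example 2, add the same independent $N(0,1/p)$ variable to all measurements of an individual. This variable can be read as part of the latent score. It can equally be read as part of a noise vector whose covariance has eigenvalues at most two. The data are identical under both readings. When $p=O(\sqrt n)$, the absolute sample correlation keeps the two oracle laws apart, so no method can reproduce both.

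For $\beta\ge2$, the exponent has a simple interpretation. A clean sample resolves about $h^{-d}$ features of width $h=n^{-1/(2\beta+d)}$. Noise of variance $1/p$ removes a fraction of order $1/(ph^2)$ of the information about each. The total loss $h^{-d}/(ph^2)$ is undetectable exactly when it is of smaller order than the sampling fluctuation $h^{-d/2}$.

## 6 Conclusion

For pervasive, conditionally independent variables with sub-exponential noise and the densities of Assumption 1, the number of variables needed to reproduce the latent score sample is governed by the smoothness of its distribution. The familiar order $\sqrt n$ corresponds to $\beta=2$. Smoother distributions need polynomially fewer variables. Not knowing the loadings or the noise distributions leaves the exponent unchanged.

The construction is randomized, uses $m$, $\beta$ and $L$, and has not been tuned for finite samples. For $\beta<2$, a logarithmic gap remains between our bounds. Weak factors and an increasing number of factors are not covered.

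## Appendix

**Proof of Lemma 3.**

*Step 1: the submodel.* Take $\mu_j=0$ and standard normal noise, and let $b_j$ cycle through the coordinate vectors. The averages of the variables with a common loading are sufficient, and each has noise variance at least $1/p\ge\sigma^2$. The data can therefore be simulated from $\tilde t_i=(z_i+\sigma g_i,y_i)$.

Fix a smooth positive density $f_0$ that is constant on $[0,1]^d$ and proportional to a normal density outside a bounded set. Fix a nonzero $\Psi\in C_c^\infty((0,1)^d)$ with $\int\Psi=0$ and $|\Psi|\le1$. Divide the cube into cells of width $w$ with lower corners $a_k$. Put $\epsilon=w^\beta$ and
$$f_\theta(t)=f_0(t)\Big\{1+\epsilon\sum_k\theta_k\Psi\Big(\frac{t-a_k}w\Big)\Big\},$$
where the $\theta_k$ are independent uniform signs. For large $n$ we have $\epsilon\le1/2$. The perturbations have bounded $\beta$-Hölder norm and lie where $f_0$ is bounded below. All these models thus belong to $\mathcal M$ when $L_0$ is large.

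Reveal to the noisy observer the cell of each $t_i=(z_i,y_i)$, or that it lies outside the cube. These labels are independent of $\theta$. The cell counts $N_k$ are binomial, with
$$\epsilon^2EN_k\le1,\qquad\sum_kEN_k\asymp n.\tag{15}$$
Let $\iota_0$ be the logarithm of the likelihood of the clean sample at $\theta$, divided by its average over all sign vectors. Define $\iota_1$ in the same way for the noisy sample with labels.

*Step 2: fluctuations.* Given the labels, either of $\iota_0,\iota_1$ is a sum of independent terms $\log\{2/(1+e^{-\Lambda_k})\}$. Here $\Lambda_k$ is the log-likelihood ratio of $\theta_k$ against $-\theta_k$, and each term is at most $|\Lambda_k|$ in absolute value.

Given $\theta_k$, the variable $\Lambda_k$ is a sum of $N_k$ independent terms of size $O(\epsilon)$ and mean $O(\epsilon^2)$. By (15), the expected conditional variance is at most
$$C\sum_kE(N_k\epsilon^2+N_k^2\epsilon^4)\le CV .$$

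The conditional means are $\sum_kI_0(N_k)$ and $\sum_kI_1(N_k)$. Here $I_0(N)$ and $I_1(N)$ are the mutual informations between one sign and $N$ clean or noisy observations from its cell. One further observation changes either by at most $C\epsilon^2$. By the Efron–Stein inequality, the conditional means have variance at most $Cn\epsilon^4$. Hence
$$\operatorname{var}\iota_0+\operatorname{var}\iota_1\le CV.\tag{16}$$

*Step 3: information loss.* Consider one cell, write $\theta$ for its sign, and rescale it to the unit cube. Its clean points have density $1+\theta\epsilon\Psi$, and the noise level is $\tau=\sigma/w$. Let $E_0$ and $\operatorname{var}_0$ refer to the uniform density, and put $\bar\Psi(\tilde t)=E_0(\Psi\mid\tilde t)$.

Fix $\tilde t$ inside the cube. As $\tau\to0$, its marginal density tends to one and $\tau^{-2}\operatorname{var}_0(\Psi\mid\tilde t)\to|\nabla_z\Psi(\tilde t)|^2$. Since $\nabla_z\Psi\not\equiv0$, Fatou's lemma gives a $\tau_0$ such that
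$$E_0\operatorname{var}_0(\Psi\mid\tilde t)\ge c\tau^2,\qquad\tau\le\tau_0.\tag{17}$$
By the chain rule,
$$I_0(N)-I_1(N)=\sum_{i=1}^NI(\theta;t_i\mid\tilde t_1,\dots,\tilde t_N,t_1,\dots,t_{i-1}).$$
In the $i$th term, let $\alpha$ be the smaller posterior probability of the two signs. The two conditional laws of $t_i$ have densities $(1\pm\epsilon\Psi)/(1\pm\epsilon\bar\Psi)$ with respect to its conditional law in the uniform model. These densities are at most 3 and differ by at least $2\epsilon|\Psi-\bar\Psi|$. Their squared Hellinger distance is thus at least $\epsilon^2\operatorname{var}_0(\Psi\mid\tilde t_i)/3$.

Mutual information is the average Kullback–Leibler divergence to the mixture. By the triangle inequality for $d_H$, the $i$th term is therefore at least
$$c\epsilon^2E\{\alpha\operatorname{var}_0(\Psi\mid\tilde t_i)\}.$$

Let $\alpha'$ be the smaller posterior probability when $\tilde t_i$ is omitted. Then $\alpha\ge\alpha'/3$. Given $\theta$, the variable $\alpha'$ is independent of $\tilde t_i$, whose density is at least half its density in the uniform model. Moreover, $E\alpha'$ is at least the Bayes error from $N$ clean observations, which is at least $(1-\epsilon^2)^N/4$ by the Hellinger affinity bound. With (17),
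$$I_0(N)-I_1(N)\ge cN\epsilon^2\tau^2(1-\epsilon^2)^N .$$
For the binomial counts, (15) gives $E\{N_k(1-\epsilon^2)^{N_k}\}\ge cEN_k$. Summing over the cells yields
$$E\iota_0-E\iota_1\ge c\Delta.\tag{18}$$

*Step 4: the unknown affine map.* For each projection $P$ of rank $m+1$, choose measurably an $n\times(m+1)$ orthonormal basis $O(P)$ of its range. Let $\mathcal A$ be the set of $(m+1)\times m$ matrices with entries in $n^{-b}\mathbb Z\cap[-n,n]$, where $b$ is a large constant. Then $|\mathcal A|\le n^C$.

Regard $\iota_0$ as a function of the sign vector and the points, and set
$$\Lambda^*(\theta;P,Y)=\max_{M\in\mathcal A}\iota_0\{\theta;O(P)M,Y\}.$$
Put $\Lambda^*=-\infty$ for outputs of any other form. For every fixed $(P,Y)$, the average of $e^{\Lambda^*}$ over $\theta$ is at most $|\mathcal A|$.

Since $V\to\infty$, we have $w\ge n^{-C}$, so $\iota_0$ is Lipschitz in the points with constant at most $n^C$. Also $\|Z\|_F\le n$ outside probability $C/n$. On that event, rounding the entries of $O(P_Z)^TZ$ shows, for $b$ large, that
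$$\Lambda^*(\theta;P_Z,Y)\ge\iota_0-1 .$$

Now consider any output computed from the noisy data. The joint law of $\theta$ and the pair (noisy data, output) has density $e^{\iota_1}$ with respect to the product of their marginals. Markov's inequality under the product law gives, for all real $x$,
$$P(\Lambda^*>x+\lambda,\ \iota_1\le x)\le|\mathcal A|e^{-\lambda}=1/n,\qquad\lambda=\log(n|\mathcal A|).$$
If the output is within $\delta$ of the oracle law in total variation for every $\theta$, it follows that
$$P(\iota_0>x+\lambda+1)\le P(\iota_1>x)+\delta+C/n\qquad\text{for all }x.\tag{19}$$

*Step 5: conclusion.* By assumption, $\lambda=o(\Delta)$. Suppose first that $\Delta/\sqrt V\to\infty$. Take $x=E\iota_1+c\Delta/2$, with $c$ from (18). By (16), (18) and Chebyshev's inequality, the left side of (19) tends to one and $P(\iota_1>x)\to0$. Thus $\delta\to1$.

Suppose now only that $\liminf\Delta/\sqrt V>0$. Put
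$$U_1=\frac{\iota_1-E\iota_1}{\sqrt V},\qquad U_0=c'+\frac{\iota_0-E\iota_0}{\sqrt V},$$
with $c'>0$ small and fixed. For large $n$, (18) and (19) give $P(U_0>x)-P(U_1>x)\le\delta+C/n$ for all $x$. Both variables have bounded second moments by (16), and their means differ by $c'$. Integration over $[-R,R]$ gives
$$c'-C/R\le2R(\delta+C/n).$$
A large fixed $R$ shows that $\delta$ stays bounded away from zero. The bounds are uniform over the maps $T$, so they apply to $\delta_{n,p}$. ∎
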